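# Sharp Limits of Communications in Distributed Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Wang and Zhou proved that distributed kernel ridge regression with $\ell$ Newton–Raphson communications attains the optimal rate in probability on about $N_*^{1-1/(\ell+2)}$ machines. Here $N_*=N^{(2r+s-1)/(2r+s)}$ for sample size $N$, regularity $r$ and capacity $s$. Their argument requires neither independent machines nor a well-specified model. We determine how far it can be improved in this generality. For their algorithm the exact exponent is $1-1/(2\ell+2)$. Among all schemes that combine $T$ rounds of messages linearly, with messages of any size, the best exponent is $1-\Theta(q^{-T})$, where $q=1+1/(2r)$. We compute it exactly and attain it by decreasing the regularization from round to round. For such schemes that exchange only global gradients, the lower bound holds even with independent machines and a well-specified model.

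**Keywords:** learning theory, distributed learning, kernel ridge regression, communication, lower bounds

## 1. Introduction

When $N$ records are spread over $m$ machines and cannot be pooled, the simplest way to use them all is to average local estimators. For kernel ridge regression (KRR) this gives distributed KRR, or DKRR (Zhang et al., 2015; Lin et al., 2017). The main question is how large $m$ can be before the optimal rate $N^{-r/(2r+s)}$ is lost. The natural unit for $m$ is
$$N_*=N^{\beta/(2r+s)},\qquad \beta=2r+s-1 .$$

Lin, Wang and Zhou (2020) proved that, up to logarithms, DKRR is optimal in expectation for $m\le N_*$ and in probability for $m\le N_*^{1/2}$. Their algorithm DKRR($\ell$), which adds $\ell$ Newton–Raphson communications, is optimal in probability for $m\le N_*^{1-1/(\ell+2)}$.

The bounds in probability are more robust than the bound in expectation. Their proofs need each local sample and the pooled sample to be i.i.d., but they never use independence between machines. They also remain valid when the target is only the best approximation to the regression function in the hypothesis space. We find the limits of such guarantees, in three steps.

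First, we show that the exact exponent for DKRR($\ell$) is $1-1/(2\ell+2)$. Dependent machines alone force this limit, and so does misspecification alone. In particular, the square-root restriction for DKRR is sharp, and every communication gives a polynomial gain.

Second, we give a strategy whose exponent tends to $1$ geometrically in the number $T$ of uploads. When $2r(1-s)\le1$, the exponent is
$$1-\frac1{1+q+\dots+q^T},\qquad q=1+\frac1{2r}.$$

Third, and this is the main result, we prove that no scheme that combines $T$ rounds of messages linearly has a larger exponent. The table shows the exponents of $N_*$ for $r=1/2$.

| Uploads $T=2\ell+1$ | Lin et al. (2020) | Exact for DKRR($\ell$) | Exact for the best scheme |
|---|---|---|---|
| 1 | 1/2 | 1/2 | 2/3 |
| 3 | 2/3 | 3/4 | 14/15 |
| 5 | 3/4 | 5/6 | 62/63 |

Section 2 describes the algorithms, Section 3 states the results, and Section 4 compares them with earlier work. Section 5 collects the tools and Section 6 contains the proofs.

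## 2. Distributed Learning with Communications

### 2.1 Allocations and DKRR($\ell$)

Let $K$ be a Mercer kernel on a compact space $\mathcal X$, scaled so that $K(x,x)\le1$, and let $\mathcal H_K$ be its reproducing kernel Hilbert space. Let $\rho$ be a law on $\mathcal X\times\mathbb R$, and let $N=mn$.

**Definition 1.** Blocks $D_1,\dots,D_m$ of $n$ records each form an *allocation* of $\rho$ if every $D_j$ has law $\rho^n$ and their union $D$, listed in random order, has law $\rho^N$. The allocation is *independent* if the blocks are independent.

For a sample $B$, put
$$L_Bf=\frac1{|B|}\sum_{(x,y)\in B}f(x)K_x,\qquad b_B=\frac1{|B|}\sum_{(x,y)\in B}yK_x,\qquad f_{B,\lambda}=(L_B+\lambda)^{-1}b_B .$$
DKRR($\ell$) is defined by
$$\bar f^0=\frac1m\sum_jf_{D_j,\lambda},\qquad \bar f^\ell=\bar f^{\ell-1}-\frac1m\sum_j(L_{D_j}+\lambda)^{-1}\big[(L_D+\lambda)\bar f^{\ell-1}-b_D\big].$$
Each iteration takes two uploads, one for the gradients and one for the Newton directions.

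### 2.2 Communications with decreasing regularization

A Newton step with one local Hessian multiplies the error by roughly $(n\lambda)^{-1/2}$. While the error is large, a larger parameter is harmless and contracts more strongly. Balancing $\lambda_t^r=(n\lambda_t)^{-1/2}\lambda_{t-1}^r$ suggests the rule $n\lambda_{t-1}=(n\lambda_t)^q$.

The exact schedule needs a correction for small $s$. Let
$$\varphi(z)=\max\Big\{\frac z{2r},\frac{z-s}{2r-1}\Big\},$$
with the second entry omitted if $r=1/2$. Given $v>0$, set $z_0=0$ and $z_{i+1}=z_i+v+\varphi(z_i)$. Let $v_T$ be the unique $v$ for which $z_{T+1}=\beta$. Lemma 3 shows that
$$\frac s{1+q+\dots+q^T}\le v_T\le\frac\beta{1+q+\dots+q^T},\tag{1}$$
with equality on the right if $2r(1-s)\le1$. With $v=v_T$ and $0<\lambda\le1$, define
$$\theta_t=\varphi(z_{T-t}),\qquad\lambda_t=\lambda^{1-\theta_t},\qquad t=0,\dots,T.\tag{2}$$

Machine 1 acts as the global machine. It takes disjoint folds $B_0,\dots,B_T$ of $D_1$, each of size $\lfloor n/(T+1)\rfloor$, and computes
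$$f_0=f_{B_0,\lambda_0},\qquad f_t=f_{t-1}-(L_{B_t}+\lambda_t)^{-1}\big[(L_D+\lambda_t)f_{t-1}-b_D\big].\tag{3}$$
Each step takes one upload of local gradients.

### 2.3 Schemes of order $T$

**Definition 2.** An $\mathcal H_K$-valued statistic has *order $T$* if it can be written as
$$\sum_{S\subset\{2,\dots,m\},\ |S|\le T}\Phi_S\big(D_1,(D_j)_{j\in S}\big)$$
with arbitrary measurable maps $\Phi_S$. It is a *gradient statistic of order $T$* if it is a polynomial of degree at most $T$ in $(L_D,b_D)$ whose coefficients are arbitrary functions of $D_1$. A *(gradient) scheme of order $T$ and width $J$* consists of $J$ such statistics and outputs an element of their span. The coefficients of the output may depend on all the data and on $\rho$. Randomization is allowed.

Suppose that every message, and the output, is affine in the earlier messages of machines $2,\dots,m$, with coefficients that depend arbitrarily on the sender's block and on $D_1$. Then each upload raises the order by at most one. Thus DKRR($\ell$) has order $2\ell+1$, and this remains true with any other local learners, preconditioners or regularization schedule. Algorithm (3) is a gradient scheme of order $T$.

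The width accommodates finitely many data-driven step sizes, as in conjugate gradients or line search. A scheme that inverts an uploaded Hessian is not covered.

## 3. Main Results

We use the setting of Caponnetto and De Vito (2007). Let $Lf=E[f(x)K_x]$, let $f_\rho(x)=E[y|x]$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$.

**Assumption 1.** Some $f_{\mathcal H}\in\mathcal H_K$ minimizes $E(y-f(x))^2$ over $\mathcal H_K$, and $E(|y-f_{\mathcal H}(x)|^j\mid x)\le j!M^j/2$ for all $j\ge2$.

**Assumption 2.** $\mathcal N(\mu):=\operatorname{Tr}(L(L+\mu)^{-1})\le C_0\mu^{-s}$ for all $\mu>0$, where $0<s\le1$.

**Assumption 3.** $f_{\mathcal H}=L^{r-1/2}h$ with $\|h\|_K\le R$, where $1/2\le r\le1$.

We call $\rho$ *well specified* if $f_\rho=f_{\mathcal H}$. In that case these are the assumptions of Lin et al. (2020), up to constants. An *instance* is a pair $(K,\rho)$ satisfying the assumptions with $M=2$ and $C_0=R=1$. The constants $C,c>0$, and those implicit in $\lesssim$, depend only on $r,s,M,C_0,R$ and on $\ell,T,J$.

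### 3.1 The exact range for DKRR($\ell$)

**Theorem 1.** Let Assumptions 1–3 hold, and let $\ell\ge0$, $v=\beta/(2\ell+2)$ and $0<\delta<1$. If
$$N^{-1/(2r+s)}\le\lambda\le1,\qquad n\ge C\lambda^{-1-v}\log^2(4N/\delta),\tag{4}$$
then for every allocation, with confidence $1-\delta$,
$$\|\bar f^\ell-f_{\mathcal H}\|_\rho\le C\lambda^r\log(4/\delta).$$

For $\lambda=N^{-1/(2r+s)}$ this is the optimal rate, and (4) becomes
$$m\le \frac{N_*^{1-v/\beta}}{C\log^2(4N/\delta)}.\tag{5}$$
No choice of $\lambda$ enlarges the exponent.

**Theorem 2.** Let $v=\beta/(2\ell+2)$, $n\ge C$ and $m\ge CN_*^{1-v/\beta}$. For every $\lambda>0$ there are an instance and an allocation such that
$$P\big(\|\bar f^\ell-f_{\mathcal H}\|_\rho\ge c\,n^{-r/(1+v)}\big)\ge1/3 .$$
We may require either that (a) the instance is well specified, or that (b) the allocation is independent.

The quantity $n^{-r/(1+v)}$ exceeds $N^{-r/(2r+s)}$ exactly when $m>N_*^{1-v/\beta}$.

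### 3.2 Optimal learning rates with decreasing regularization

**Theorem 3.** Let Assumptions 1–3 hold, and let $T\ge1$ and $0<\delta<1$. If (4) holds with $v=v_T$, then for every allocation, with confidence $1-\delta$,
$$\|f_T-f_{\mathcal H}\|_\rho\le C\lambda^r\log(4/\delta).$$

By (1) and (5), reaching the exponent $1-\varepsilon$ takes $\log_q(1/\varepsilon)+O(1)$ uploads. DKRR($\ell$) needs about $1/\varepsilon$.

### 3.3 A matching lower bound for all schemes of order $T$

**Theorem 4.** Let $T,J\ge1$, $m\ge T+2$, $N\ge C$ and $n\ge(\log N)^C$. There is a kernel, depending only on these parameters and on $r,s$, with the following properties.

(a) For every scheme $\hat f$ of order $T$ and width $J$, there are an instance with this kernel and an allocation such that
$$P\big(\|\hat f-f_{\mathcal H}\|_\rho\ge c\,(n\log N)^{-r/(1+v_T)}\big)\ge3/4 .$$

(b) If $\hat f$ is a gradient scheme, the instance can be taken well specified, with standard Gaussian noise, and the allocation can be taken independent.

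Theorems 3 and 4 show that, up to logarithms, the largest number of machines at order $T$ is $N_*^{1-v_T/\beta}$. Beyond it, the best error is $n^{-r/(1+v_T)}$.

Our lower bounds use linear kernels on finite subsets of a unit ball, depending on $N$ and $m$. One kernel serves for all sizes at the cost of a further factor $(\log N)^{-2r}$. To see this, scale the inputs by $(\log N)^{-1}$ and the labels by $(\log N)^{-2r}$, and place the input sets in orthogonal subspaces of $\ell^2$. Their union with $0$ is compact, and the assumptions are preserved.

## 4. Related Work and Discussions

Optimal rates for distributed kernel methods in expectation were obtained by Zhang et al. (2015), Lin et al. (2017) and Lin and Cevher (2020). The closest work to ours is Lin et al. (2020). Its communication strategy was carried over to Nyström regression by Yin et al. (2021) and to robust gradient descent by Meng et al. (2026). These papers give sufficient conditions on $m$. We know of no earlier matching limits for a fixed number of communications under Assumptions 1–3.

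The iteration in DKRR($\ell$) is the quadratic case of DANE (Shamir et al., 2014) and GIANT (Wang et al., 2018). Theorem 1 uses their cancellation of first-order Hessian errors. The bias behind Theorem 2(b) is known for parametric averaging (Shamir et al., 2014; Rosenblatt and Nadler, 2016).

Preconditioning with one machine's data appears in Zhang and Xiao (2015), Jordan et al. (2019) and Hendrikx et al. (2020). Marteau-Ferey et al. (2019) take Newton steps along a decreasing regularization path. For $r=1/2$ and $s=1$, our squared error is $n^{-(1-2^{-T-1})}$ up to logarithms. This doubly exponential pattern occurs in the finite-sum methods of Song et al. (2020) and Carmon et al. (2022). Theorem 3 gives the sharp dependence on $r$ and $s$, by combining pointwise estimates with a second-order expansion in the spirit of Lin et al. (2017).

Arjevani and Shamir (2015) prove round lower bounds with chain-structured quadratics that do not come from i.i.d. samples. Lee et al. (2015) treat random partitions and obtain about $(n\lambda)^{-1/2}$ rounds up to logarithms, which gives no restriction in our range $n\lambda\gg1$. Our example replaces the chain by a forest whose levels have different scales.

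The hypotheses of the lower bounds matter. If the blocks are independent and $\rho$ is well specified, the expectation bound of Lin et al. (2020) and Markov's inequality make DKRR optimal at any fixed confidence for $m$ nearly as large as $N_*$. Theorems 2 and 4(a) must therefore give up at least one of these two properties. Theorem 2 gives up either one. Theorem 4(a) gives up both, and we do not know whether it holds for well-specified instances. Theorem 4(b) keeps both, which is consistent because DKRR is not a gradient scheme.

## 5. Operator Estimates, Error Decompositions and a Coupling

The four lemmas of this section are proved in Appendix A.

### 5.1 Similarities of operators

For $\mu>0$, let
$$\|f\|_{[\mu]}=\|(L+\mu)^{1/2}f\|_K,\qquad\|f\|^*_{[\mu]}=\|(L+\mu)^{-1/2}f\|_K .$$
The first norm dominates $\|f\|_\rho$ and increases with $\mu$. The second decreases with $\mu$. Put $\mathcal R_{B,\mu}=\|(L+\mu)^{-1/2}(L_B-L)(L+\mu)^{-1/2}\|$. Then
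$$\|(L_B-L)f\|^*_{[\mu]}\le\mathcal R_{B,\mu}\|f\|_{[\mu]},\qquad\|(L_B+\mu)^{-1}f\|_{[\mu]}\le2\|f\|^*_{[\mu]}\ \text{ if }\mathcal R_{B,\mu}\le\tfrac12.\tag{6}$$
Assumption 3 and the spectral theorem give
$$\|\mu f_{\mathcal H}\|^*_{[\mu]}\le R\mu^r,\qquad\|\mu(L+\mu)^{-1}f_{\mathcal H}\|_\infty\le R\mu^{r-1/2}.\tag{7}$$

In the next two lemmas, $B$ is an i.i.d. sample, $|B|^{-1}\le\mu\le1$ and $0<\delta'<1$.

**Lemma 1.** With confidence $1-\delta'$, we have $\mathcal R_{B,\mu}\le C(|B|\mu)^{-1/2}\log\frac4{\mu\delta'}$.

**Lemma 2.** Let $\zeta=\zeta(x,y)$ satisfy $E(|\zeta|^j\mid x)\le j!a^j/2$ for $j\ge2$. Put
$$\xi_B(\zeta)=\frac1{|B|}\sum_B\zeta K_x-E[\zeta K_x],\qquad u=(L+\mu)^{-1}\xi_B(\zeta),\qquad A=\frac{Ca\log(2/\delta')}{\sqrt{|B|\mu}}.$$
Each of the bounds $\|u\|_{[\mu]}\le A\mu^{(1-s)/2}$ and $\rho_X\{|u|>A\}\le\delta'$ holds with confidence $1-\delta'$.

We write $\xi_B=b_B-L_Bf_{\mathcal H}$. Since $E[(y-f_{\mathcal H}(x))K_x]=0$, this equals $\xi_B(y-f_{\mathcal H})$.

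### 5.2 Error decomposition for DKRR($\ell$)

**Proposition 1.** With $H=L_D+\lambda$, $H_j=L_{D_j}+\lambda$ and $E_j=H-H_j$,
$$\bar f^0-f_{D,\lambda}=\frac1m\sum_jH^{-1}E_j(f_{D_j,\lambda}-f_{\mathcal H}),$$
$$\bar f^\ell-f_{D,\lambda}=-\frac1m\sum_jH^{-1}E_jH_j^{-1}E_j(\bar f^{\ell-1}-f_{D,\lambda}).$$

**Proof.** We have $f_{D_j,\lambda}-H^{-1}b_{D_j}=H^{-1}E_jf_{D_j,\lambda}$ and $I-H_j^{-1}H=-H^{-1}E_j-H^{-1}E_jH_j^{-1}E_j$. Average both identities over $j$ and use $\sum_jE_j=0$. ∎

### 5.3 Error decomposition with decreasing regularization

For the schedule (2), put
$$Q=\lambda^{1-s},\qquad\eta_t=(\lambda^{1+v_T}/\lambda_t)^{1/2}\le1,\qquad a_t=\eta_0\cdots\eta_t .$$

**Lemma 3.** Statement (1) holds. Moreover, $1\ge\lambda_0\ge\dots\ge\lambda_T=\lambda$, $\sum_{t=0}^T(v_T+\theta_t)=\beta$, and
$$a_t^2\max\{Q,\lambda_t\}=\lambda_t^{2r}.\tag{8}$$
In particular, $a_T\sqrt Q=\lambda^r$.

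We split the error into a part $g_t$, which depends only on $D_1$ and is controlled pointwise, and a remainder $h_t$. Let $\chi_t=\mathbf 1\{\lambda_t\ge Q\}$ and define
$$(L+\lambda_0)g_0=\xi_{B_0}-\chi_0\lambda_0f_{\mathcal H},\qquad(L+\lambda_t)g_t=(L_{B_t}-L)g_{t-1}-\chi_t\lambda_tf_{\mathcal H}.$$

**Proposition 2.** The remainder $h_t=f_t-f_{\mathcal H}-g_t$ satisfies
$$(L_{B_t}+\lambda_t)h_t=\big[(L_{B_t}-L_D)h_{t-1}-(L_D-L)g_{t-1}+\xi_D\big]-(L_{B_t}-L)g_t-(1-\chi_t)\lambda_tf_{\mathcal H},$$
where the bracket is absent for $t=0$.

**Proof.** By (3),
$$(L_{B_t}+\lambda_t)(f_t-f_{\mathcal H})=(L_{B_t}-L_D)(f_{t-1}-f_{\mathcal H})+\xi_D-\lambda_tf_{\mathcal H}.$$
For $t=0$ the right side is $\xi_{B_0}-\lambda_0f_{\mathcal H}$. Subtract $(L_{B_t}+\lambda_t)g_t=(L+\lambda_t)g_t+(L_{B_t}-L)g_t$. ∎

### 5.4 Hiding the bias of a coin

The next lemma lets most machines together know almost as little about a coin as one machine does, while all local laws and the pooled law remain exact.

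**Lemma 4.** For every integer $\kappa\ge1$ there is $c_\kappa>0$ with the following property. Let $N\ge2$, and let a finite set of slots be split into at most $N$ clusters of at most $\nu$ slots. Each slot is called *inside* or *outside*, and each cluster has at most $\kappa$ times as many outside slots as inside slots. If $0<\tau\le c_\kappa(\nu\log N)^{-1/2}$, there are laws $\mu_+,\mu_-$ for $\pm1$ coins in these slots such that:

1. Under $\mu_\sigma$, the coins of any one cluster are independent with mean $\sigma\tau$.
2. The sum of all coins has the same law as if they were all independent.
3. For some probability law $\mu_0$, the outside marginals of $\mu_+$ and $\mu_-$ both dominate $\mu_0/4$.

## 6. Proofs

### 6.1 Proof of Theorem 1

Put $\eta=\lambda^{v/2}$. By (4), Lemmas 1 and 2 and a union bound, with confidence $1-\delta$ we have, for all $j$,
$$\mathcal R_{D_j,\lambda},\mathcal R_{D,\lambda}\le\eta/2,\qquad\|\xi_{D_j}\|^*_{[\lambda]}\le\eta\lambda^{(1-s)/2},\qquad\|\xi_D\|^*_{[\lambda]}\lesssim\lambda^r\log(4/\delta).$$
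Since $f_{B,\lambda}-f_{\mathcal H}=(L_B+\lambda)^{-1}(\xi_B-\lambda f_{\mathcal H})$, (6) and (7) give
$$\|f_{D,\lambda}-f_{\mathcal H}\|_{[\lambda]}\lesssim\lambda^r\log(4/\delta),\qquad\|f_{D_j,\lambda}-f_{\mathcal H}\|_{[\lambda]}\lesssim\eta\lambda^{(1-s)/2}+\lambda^r .$$
Proposition 1 and (6) then yield $\|\bar f^\ell-f_{D,\lambda}\|_{[\lambda]}\lesssim\eta^{2\ell+2}\lambda^{(1-s)/2}+\lambda^r=2\lambda^r$. ∎

### 6.2 Proof of Theorem 2

Put $p=n^{-1/(1+v)}$ and $\nu=np=p^{-v}$. The hypotheses allow us to take $\nu$ and $m/\nu^{2\ell+1}$ larger than any given constant.

If $\lambda\ge p$, take a single input with $K(x,x)=p$ and $y=p^r$. This instance is well specified and the blocks are independent. Every iterate equals $f_{D,\lambda}$, whose error is $p^r\lambda/(p+\lambda)\ge p^r/2$.

Now let $\lambda<p$. Take $d=\lfloor p^{-s}\rfloor$ strata of probability $p$, and put the remaining mass at $(x,y)=(0,0)$. Use the linear kernel on $\mathbb R^d$. On stratum $a$, the record is equally likely to be

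- $(e_a,1)$ or $(e_a,-1)$ in case (a);
- $(e_a,\frac12)$ or $(\frac12e_a,-1)$ in case (b).

In both cases $f_{\mathcal H}=0$ and $\mathcal N(\mu)\le d(p/\mu)^s\le\mu^{-s}$. In case (a) we also have $f_\rho=0$. Start from independent blocks and pair machine $2i-1$ with machine $2i$.

All operators are diagonal, so we fix a coordinate $a$. Let $A_j=n\lambda+\sum_{D_j}\langle x,e_a\rangle^2$, and let $\bar A$ be the average of the $A_j$. In this coordinate,
$$\bar f^\ell-f_{D,\lambda}=(-\gamma)^\ell(\bar f^0-f_{D,\lambda}),\qquad\gamma=\frac1m\sum_j\frac{\bar A}{A_j}-1=\frac1m\sum_j\frac{(A_j-\bar A)^2}{A_j\bar A}.\tag{9}$$

In case (a), match the records of stratum $a$ on the two machines of pair $i$, in order of appearance, until one machine runs out. Let $W_i$ be the sum of the matched label differences.

Call pair $i$ *regular* if $A_{2i-1},A_{2i}\le3\nu$ and $|A_{2i-1}-A_{2i}|\ge\sqrt\nu$, and, in case (a), also $|W_i|\ge\sqrt\nu$. By the central limit theorem, each pair is regular with probability at least a positive constant. The pairs are independent. So with probability at least $0.9$ there are $\gtrsim m$ regular pairs and $\bar A\le3\nu$. On this event, (9) gives $\gamma\gtrsim1/\nu$.

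*Case (a).* Draw independent uniform signs $\sigma_1,\dots,\sigma_d$. In pair $i$ and stratum $a$, exchange all matched records if $\sigma_aW_i(A_{2i}-A_{2i-1})<0$. The pooled sample and the local inputs do not change.

Given the inputs, the exchange is a measure-preserving involution of the labels that reverses $W_i$. For a fixed pair, it is applied with probability $1/2$ on the invariant set $\{W_i(A_{2i}-A_{2i-1})\ne0\}$, independently across strata. Each block therefore still has law $\rho^n$, and we have an allocation.

Replacing $\sigma_a$ by $-\sigma_a$ changes coordinate $a$ of $\bar f^\ell$, in absolute value, by
$$\frac{\gamma^\ell}m\sum_i|W_i|\,\big|A_{2i-1}^{-1}-A_{2i}^{-1}\big|,$$
because all pairs move in the same direction. On the event above this is $\gtrsim\nu^{-\ell-1}$. Hence the coordinate has size $\gtrsim\nu^{-\ell-1}$ with probability at least $0.45$.

*Case (b).* Keep the blocks independent. Let $U,V$ count the two kinds of record on one machine. The local estimate is $Z=\frac12(U-V)/(U+V/4+n\lambda)$. Since $U$ and $V$ are exchangeable,
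$$EZ=-\frac3{16}E\frac{(U-V)^2}{(U+V/4+n\lambda)(V+U/4+n\lambda)}\le-\frac c\nu,\qquad EZ^2\le4E\frac{\mathbf 1\{U+V>0\}}{U+V}\le\frac8\nu .$$
In the same way, $Ef_{D,\lambda}^2\le8/(m\nu)$. By Chebyshev's inequality, with probability at least $0.9$ both $|\bar f^0-EZ|$ and $|f_{D,\lambda}|$ are at most an arbitrarily small multiple of $\nu^{-\ell-1}$. By (9), $|\bar f^\ell|\gtrsim\nu^{-\ell-1}$ with probability at least $0.8$.

In both cases, the expected fraction of coordinates of size $\gtrsim\nu^{-\ell-1}$ is at least $0.4$. This fraction is therefore at least $0.1$ with probability at least $1/3$. Then $\|\bar f^\ell\|_\rho^2\gtrsim dp\,\nu^{-2\ell-2}\gtrsim p^{1-s+\beta}=p^{2r}$. ∎

### 6.3 Proof of Theorem 3

Write $v=v_T$. We apply Lemmas 1 and 2 to the folds with $\delta'=\delta/(8(T+1)N^2)$, and to $D$ with failure probability $\delta/(4T+8)$. All failure probabilities below sum to at most $\delta$.

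By (4), $\mathcal R_{B_t,\lambda_t}$ and $\mathcal R_{D,\lambda_t}$ are at most $\eta_t/2$. We also have $N\ge\lambda^{-1-\beta}$ and $\beta\ge2v+\theta_0$, so $(N\lambda_t)^{-1}\le\eta_t^2\lambda^{v}\lambda/\lambda_0$. Since $\lambda^{v/2}\log(4/\lambda)\lesssim1$, we get
$$\mathcal R_{D,\lambda_t}\lesssim\eta_t\sqrt{\lambda/\lambda_0}\,\log(4/\delta),\qquad\|\xi_D\|^*_{[\lambda]}\lesssim\lambda^r\log(4/\delta).\tag{10}$$

*The pointwise part.* We show by induction that, for constants $C_t'$,
$$\|g_t\|_{[\lambda_t]}\le C_t'a_t\lambda_t^{(1-s)/2},\qquad\rho_X\{|g_t|>C_t'a_t\}\le\delta'.\tag{11}$$
If $\chi_t=1$, then $a_t=\lambda_t^{r-1/2}$ by (8). So by (7), the term of $g_t$ containing $f_{\mathcal H}$ obeys both bounds, with no exceptional set. For $t=0$, Lemma 2 handles the other term.

For $t\ge1$, condition on $B_0,\dots,B_{t-1}$. They are independent of $B_t$ because $D_1$ is i.i.d. Let $Z$ be the exceptional set of $g_{t-1}$ in (11). With probability at least $1-n\delta'$, no input of $B_t$ lies in $Z$. Then
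$$(L_{B_t}-L)g_{t-1}=\xi_{B_t}(g_{t-1}\mathbf 1_{Z^c})-E[g_{t-1}(x)\mathbf 1_Z(x)K_x].$$
Lemma 2 applies to the first term with $A\lesssim a_{t-1}\eta_t=a_t$. The second term has $\mathcal H_K$-norm at most $\sqrt{\delta'}\|g_{t-1}\|_\rho\lesssim a_{t-1}/N\le a_t\lambda_t$. After applying $(L+\lambda_t)^{-1}$, it has supremum norm $\lesssim a_t$ and $[\lambda_t]$-norm $\lesssim a_t\lambda_t^{1/2}$. This proves (11).

*The remainder.* We bound the terms of Proposition 2 in $\|\cdot\|^*_{[\lambda_t]}$.

- The term $(L_{B_t}-L_D)h_{t-1}$ has norm at most $\eta_t\|h_{t-1}\|_{[\lambda_{t-1}]}$.
- By (10) and (11), $(L_D-L)g_{t-1}$ has norm $\lesssim a_t\sqrt Q\log(4/\delta)$, because $(\lambda/\lambda_0)\lambda_{t-1}^{1-s}\le Q$.
- The term $\xi_D$ obeys the same bound, because $\lambda^r=a_T\sqrt Q\le a_t\sqrt Q$.
- The term $(L_{B_t}-L)g_t$ has norm $\lesssim a_t\sqrt Q$, because $\eta_t^2\lambda_t^{1-s}=\lambda^{1+v}\lambda_t^{-s}\le Q$.
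- If $\chi_t=0$, then $\lambda_tf_{\mathcal H}$ has norm at most $R\lambda_t^r=Ra_t\sqrt Q$, by (7) and (8).

By (6) and induction, $\|h_t\|_{[\lambda_t]}\lesssim a_t\sqrt Q\log(4/\delta)$. Together with (11) at $t=T$, this gives $\|f_T-f_{\mathcal H}\|_\rho\lesssim a_T\sqrt Q\log(4/\delta)=\lambda^r\log(4/\delta)$. ∎

### 6.4 Proof of Theorem 4

We build a target whose coefficients are products of $T+1$ signs, and we hide each sign from all but one group of machines. A term of order $T$ then misses at least one of the signs.

Write $v=v_T$ and use the schedule (2) with $\lambda=(n\log N)^{-1/(1+v)}$. Thus
$$\eta_t^2=(n\lambda_t\log N)^{-1},$$
and the hypothesis on $n$ ensures $n\lambda\ge\log^2N$. Let $k$ be a large integer depending only on $T$ and $J$. Put $d=k^{T+1}$ and $c_1=((T+1)d)^{-1/s}$.

**Step 1: the instances.** For $t=0,\dots,T$, let
$$d_t=d\cdot2^{\lfloor\log_2\max\{Q/\lambda_t,1\}\rfloor},\qquad p_t=\frac{c_1\max\{Q,\lambda_t\}}{d_t}\in\Big[\frac{c_1\lambda_t}d,\frac{2c_1\lambda_t}d\Big].$$
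Take a forest with $d_t$ nodes at level $t$, in which each node at level $t-1$ has $d_t/d_{t-1}$ children. The roots are at level $0$ and the leaves at level $T$. Write $u'$ for the parent of $u$, and let $e_u$ be orthonormal vectors indexed by the nodes.

Each node $u$ at level $t$ has a stratum of probability $p_t$ and a sign $\sigma_u$. A record in this stratum is determined by a $\pm1$ coin $\epsilon$ with mean $\sigma_u\tau_t$. Here $\tau_t=c_2\eta_t$ for a small constant $c_2\le1/4$. The record is
$$(x,y)=\big(\tfrac12e_u,\tfrac12\alpha\epsilon\big)\ \text{ if }t=0,\qquad(x,y)=\big(\tfrac12(e_u-\epsilon e_{u'}),0\big)\ \text{ if }t\ge1,$$
with a small constant $\alpha\le1$. The strata have total mass at most $(T+1)c_1\le1$, and the remaining mass is put at $(0,0)$. Call this law $\rho_\sigma$. We use the linear kernel and identify $\mathcal H_K$ with the Euclidean space of coefficient vectors $w$.

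Let $\Gamma$ be diagonal with entry $p_t$ at level $t$. Since $d_tp_t$ is nonincreasing, the children of a level-$t$ node have total mass at most $p_t$. Also,
$$(1-\tau_t^2)w_u^2\le E(w_u-\epsilon w_{u'})^2\le2w_u^2+2w_{u'}^2 .$$
It follows that
$$\Gamma/8\preceq L\preceq\Gamma.\tag{12}$$
Therefore $\mathcal N(\mu)\le\mu^{-s}\sum_td_tp_t^s\le(T+1)c_1^sd\,\mu^{-s}=\mu^{-s}$, where we used $\max\{Q,\lambda_t\}\le\lambda_t^{1-s}$.

With the convention $w_{u'}=\alpha$ for roots, four times the risk of $w$ is
$$\sum_t\sum_{u\text{ at level }t}p_t\big[(w_u-\sigma_u\tau_tw_{u'})^2+(1-\tau_t^2)w_{u'}^2\big].$$
Minimize from the leaves upwards. The strict descendants of a level-$t$ node $u$ contribute $V_tw_u^2$, where $V_t\ge0$ does not depend on $\sigma$. Setting their coefficients to zero shows that $V_t\le p_t$. So the minimizer $f_\sigma=f_{\mathcal H}$ satisfies $w_u=\sigma_u\tau_tw_{u'}\,p_t/(p_t+V_t)$. If $u_0,\dots,u_t=u$ is the path from the root, then
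$$w_u=W_t\,\sigma_{u_0}\cdots\sigma_{u_t},\qquad\alpha(c_2/2)^{t+1}a_t\le W_t\le\alpha a_t,\tag{13}$$
with $W_t$ independent of $\sigma$.

Since $0\le2r-1\le1$, the Löwner–Heinz inequality, (12) and (8) give
$$\|L^{1/2-r}f_\sigma\|_K^2\le8\alpha^2\sum_td_tp_t^{1-2r}a_t^2=8\alpha^2c_1\sum_t(\lambda_t/p_t)^{2r}\le1$$
for a small enough $\alpha$. Finally, $|y-f_\sigma(x)|\le2$. So every $\rho_\sigma$ is an instance.

**Step 2: a grid of samples.** Assign a stratum to each of the $N$ slots independently. Call the assignment *balanced* if every machine has between $np_t/2$ and $2np_t$ slots in each level-$t$ stratum. We have $np_t\ge np_T\gtrsim\log^2N$, and there are at most $1/p_T\le n$ nodes. By Chernoff's bound, the assignment is balanced with probability $1-o(1)$ as $N\to\infty$. For an unbalanced assignment, use independent coins. From now on, fix a balanced one.

Choose disjoint groups $G_0,\dots,G_T\subset\{2,\dots,m\}$, each of size $\lfloor(m-1)/(T+1)\rfloor\ge m/(2T+2)$. For each $t$, partition all machines into clusters of at most $2T+2$ machines, with exactly one member of $G_t$ in each cluster.

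In the stratum of a level-$t$ node, call a slot inside if it belongs to a machine of $G_t$. For small $c_2$, Lemma 4 applies with $\kappa=8T+4$, $\nu=(4T+4)np_t$ and $\tau=\tau_t$. Draw the coins of node $u$ from the resulting law $\mu_{\sigma_u}$, independently over the nodes.

By property 1, every block has law $\rho_\sigma^n$. The pooled multiset is determined by the stratum sizes and the coin sums, so by property 2 it is that of an i.i.d. sample. This defines an allocation of $\rho_\sigma$ for every $\sigma$.

We now generate $k$ versions of each node, independently over the nodes.

- With probability $1/4$, the node is *active*. Draw its outside coins from $\mu_0$, and draw independent uniform signs $\sigma_u^1,\dots,\sigma_u^k$.
- Otherwise, let $\sigma_u^1=\dots=\sigma_u^k$ be one uniform sign. Draw the outside coins from $(4\mu^{\rm out}_{\sigma_u^1}-\mu_0)/3$, where "out" denotes the outside marginal.

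In either case, draw the inside coins of version $i$ from $\mu_{\sigma_u^i}$ conditioned on the outside coins. Each version has a uniform sign and, given that sign, the correct law for its coins.

For $\omega\in\{1,\dots,k\}^{T+1}$, use version $\omega_t$ at every node of level $t$. This gives uniform signs $\sigma^\omega$ and a sample $D^\omega$ which, given $\sigma^\omega$, follows the allocation above. The blocks outside $G_t$ do not depend on $\omega_t$.

A set of at most $T$ machines misses some $G_t$. Fix the scheme's own randomness. Each of its $J$ statistics, evaluated at $D^\omega$, is then a sum of $T+1$ functions of $\omega$, each of which omits one coordinate. Such a function takes at most $k^T$ values. Hence all outputs $\hat f(D^\omega)$ lie in one random subspace $\mathcal V$ with
$$\dim\mathcal V\le J(T+1)k^T.\tag{14}$$

**Step 3: counting dimensions.** Let $\mathcal A$ be the set of leaves whose whole path is active, and put $c_3=4^{-T-1}$. There are at least $d$ independent trees of equal size. So $E|\mathcal A|=c_3d_T$ and $\operatorname{Var}|\mathcal A|\le d_T^2/d$.

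Let $z^\omega\in\{\pm1\}^{\mathcal A}$ list the products of the signs $\sigma^\omega$ along these paths. For $\omega\ne\omega'$, the trees make independent centered contributions to $\langle z^\omega,z^{\omega'}\rangle$. Thus $E\langle z^\omega,z^{\omega'}\rangle^2\le d_T^2/d$, and since $d=k^{T+1}$,
$$E\sum_{\omega,\omega'}\langle z^\omega,z^{\omega'}\rangle^2\le2k^{T+1}d_T^2 .$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal A}$ onto the restriction of $\mathcal V$ to the coordinates in $\mathcal A$. By the Cauchy–Schwarz inequality for the Hilbert–Schmidt product,
$$\sum_\omega\|\Pi z^\omega\|^2\le(\dim\mathcal V)^{1/2}\Big(\sum_{\omega,\omega'}\langle z^\omega,z^{\omega'}\rangle^2\Big)^{1/2}.$$
For a uniformly random $\omega$, (14) therefore gives $E\|\Pi z^\omega\|^2\le d_T\sqrt{2J(T+1)/k}$.

Take $k$ so large that, with probability at least $0.9$, both $|\mathcal A|\ge\frac34c_3d_T$ and $\|\Pi z^\omega\|^2\le\frac14c_3d_T$. Then
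$$\|z^\omega-\Pi z^\omega\|^2\ge c_3d_T/2.\tag{15}$$
By (12), (13) and Lemma 3,
$$\|\hat f(D^\omega)-f_{\sigma^\omega}\|_\rho^2\ge\frac{p_T}8W_T^2\,\frac{c_3d_T}2\gtrsim Qa_T^2=\lambda^{2r}.$$
Including unbalanced assignments, this event has probability at least $0.9-o(1)$ under uniform signs. Some fixed $\sigma$ does at least as well, which proves (a).

**Step 4: independent blocks and a well-specified model.** Let $\rho'_\sigma$ have the same input law as $\rho_\sigma$, with $y=f_\sigma(x)$ plus standard Gaussian noise. By Step 1 this is a well-specified instance.

Generate signs and inputs as in Step 2, with two changes: $\mu_\pm$ are the product laws, and the outside slots are those of machine 1. Property 3 now follows from Pinsker's inequality, since $np_t\tau_t^2=o(1)$. For each $\omega$, all $N$ inputs are i.i.d. given $\sigma^\omega$.

Give each slot a standard Gaussian variable, the same for all $\omega$. Define the *provisional* label to be this variable on machine 1, and this variable plus $f_{\rho_\sigma}(x)$ on the other machines, where $\sigma=\sigma^\omega$. The function $f_{\rho_\sigma}$ equals $\alpha\sigma_u\tau_0/2$ on the stratum of a root $u$ and vanishes elsewhere. So the provisional $D_1$ does not depend on $\omega$, and every other provisional record depends on at most one coordinate of $\omega$.

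Fix a tree $\mathcal T$ and an index $\omega$. Let $Y$ consist of the labels of machine 1 on $\mathcal T$, together with the sum $\sum'y_ix_i$ over the other machines' records on $\mathcal T$. A gradient statistic sees the labels on $\mathcal T$ only through $Y$.

Given the signs and inputs, $Y$ is Gaussian both for provisional labels and for labels drawn from $\rho'_\sigma$, with the same covariance. The total variation distance between these two laws is at most $\Delta$, where
$$\Delta^2=\sum_{D_1\text{ on }\mathcal T}f_\sigma(x_i)^2+\langle b,\Sigma^+b\rangle,\qquad\Sigma=\sum\nolimits'x_ix_i^\top,\qquad b=\sum\nolimits'\psi(x_i)x_i,$$
and $\psi=f_\sigma-f_{\rho_\sigma}$. By (13), $|f_\sigma|\le\eta_0$ and $|\psi|\le2\eta_0$.

We claim that $\Delta\to0$ in probability. In the following two expectations we average over the strata as well. The tree has mass at most $(T+1)p_0$, so the first term of $\Delta^2$ has expectation $\lesssim np_0\eta_0^2\lesssim1/\log N$. Since $E[\psi(x)x]=0$, (12) gives
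$$\frac{E\langle b,\Gamma^{-1}b\rangle}{N-n}\le4\eta_0^2|\mathcal T|\lesssim\eta_0^2\,\frac{p_0}{p_T}\lesssim\lambda^v=o(1),$$
where $|\mathcal T|$ is the number of nodes of the tree.

By balance and Hoeffding's inequality, with probability $1-o(1)$ every level-$t$ stratum has at least $(N-n)p_t/2$ records outside $D_1$, and their average coin lies in $[-\frac12,\frac12]$. The argument for (12) then gives $\Sigma\succeq(N-n)\Gamma/16$ on the coordinates of $\mathcal T$. The claim follows.

By maximal coupling, independently for each tree and each $\omega$, replace the provisional $Y$ by one with the correct conditional law. Call a tree *bad* if this changes $Y$ for some $\omega$. The number of indices $\omega$ is a constant, so each tree is bad with probability $o(1)$.

On a bad tree, overwrite the signs, inputs and $Y$ of every index with those of the index $(1,\dots,1)$. The construction is symmetric under permutations of the values of any coordinate of $\omega$. So, given the strata and the event that the tree is bad, all indices have the same law, and overwriting preserves the law of each. The trees remain independent given the strata.

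For each $\omega$, the triple $(D_1,L_D,b_D)$ now has exactly the law produced by independent blocks from $\rho'_\sigma$ with uniform $\sigma$. Moreover, $D_1$ does not depend on $\omega$, and $(L_D,b_D)$ is a sum of $T+1$ terms of which the $t$-th depends only on $\omega_t$. A product of at most $T$ such terms omits a coordinate of $\omega$. So (14) holds for every gradient scheme.

The proof of (15) applies to any random subspace satisfying (14), with $z^\omega$ defined before overwriting. Overwriting changes only an expected $o(1)$ fraction of the leaves. So (15) holds for the final signs, with $c_3/8$ in place of $c_3/2$, with probability at least $0.9-o(1)$. The end of Step 3 now proves (b). ∎

## Appendix A: Proofs of the Lemmas in Section 5

We use two Bernstein inequalities. The first is due to Minsker (2017), in the form stated by Lin et al. (2020, Appendix A). Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le U$, $\|\sum EX_i^2\|\le V$ and $\operatorname{Tr}\sum EX_i^2\le VW$, where $W\ge1$. Then, for an absolute constant $C$ and all $t\ge\sqrt V+U/3$,
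$$P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le CW\exp\Big(-\frac{t^2}{2V+2Ut/3}\Big).$$

The second follows from Caponnetto and De Vito (2007, Proposition 2) by centering. Let $X_1,\dots,X_b$ be i.i.d. in a separable Hilbert space, with $E\|X_1\|^j\le j!S^2U^{j-2}/2$ for $j\ge2$. Then, with confidence $1-\delta'$,
$$\Big\|\frac1b\sum X_i-EX_1\Big\|\le4\Big(\frac Ub+\frac S{\sqrt b}\Big)\log\frac2{\delta'}.\tag{16}$$

**Proof of Lemma 1.** Apply the first inequality to the centered versions of $(L+\mu)^{-1/2}(K_x\otimes K_x)(L+\mu)^{-1/2}$. We may take $U=W=1/\mu$ and $V=|B|/\mu$. Then use $|B|\mu\ge1$. ∎

**Proof of Lemma 2.** For the first bound, apply (16) to $\zeta(L+\mu)^{-1/2}K_x$, with $U=a\mu^{-1/2}$ and $S^2=a^2\mathcal N(\mu)$.

For the second, fix $x'$. The function $(L+\mu)^{-1}K_{x'}$ has supremum norm at most $1/\mu$ and squared $\rho$-norm at most $1/\mu$. Apply (16) to its product with $\zeta$, with $U=a/\mu$ and $S^2=a^2/\mu$. This gives $P(|u(x')|>A)\le\delta'^2$. Integrate over $x'\sim\rho_X$ and apply Markov's inequality. ∎

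**Proof of Lemma 3.** The value $z_{T+1}$ is continuous and strictly increasing in $v$, from $0$ to $\infty$, so $v_T$ is well defined. We have $z_{i+1}\ge qz_i+v$, with equality when $z_i\le2rs$. This gives the upper bound in (1). The choice $v=s/(1+\dots+q^T)$ gives $z_{T+1}=s\le\beta$, which proves the lower bound. If $2r(1-s)\le1$, then $z_T\le\beta/q\le2rs$, so equality holds at every step.

The function $\varphi$ is increasing, with $\varphi(0)=0$ and $\varphi(\beta)\le1$. This orders the $\lambda_t$. The recursion gives $\sum_{i>t}(v_T+\theta_i)=z_{T-t}$, and the full sum is $\beta$. Inverting $\varphi$ on $[0,\beta]$ gives $z_{T-t}=2r\theta_t-(\theta_t-s)_+$. Since $\eta_i^2=\lambda^{v_T+\theta_i}$,
$$a_t^2=\lambda^{\beta-z_{T-t}}=\lambda_t^{2r}\lambda^{\max\{s,\theta_t\}-1},$$
which is (8). ∎

**Proof of Lemma 4.** Let $\mu_-$ be the product law with mean $-\tau$. To build $\mu_+$, split each cluster into cells with one inside slot and $j\le\kappa$ outside slots.

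In one cell, let $Y$ and $Z$ count the plus signs outside and inside. Let $P_\pm$ be the product laws with means $\pm\tau$. Starting from $P_+$, for each $i=1,\dots,j$ move the mass
$$P_+(Y\ge i)-P_-(Y\ge i)=O_\kappa(\tau)$$
from $\{Y=i,Z=0\}$ to $\{Y=i-1,Z=1\}$. Keep the configuration uniform given $(Y,Z)$. For $\tau\le1/2$ each of these events has mass at least $4^{-\kappa-1}$, so for small $\tau$ the result is a probability law with density $1+O_\kappa(\tau)$ with respect to $P_+$. The law of $Y+Z$ is unchanged, and the outside coins now have law $P_-$.

For one cluster, let $\pi$ be the product law with mean $\tau$, and let $\tilde\pi$ be the product of the modified cell laws. They give the same law to the sum of the coins. Under $\tilde\pi$, the logarithm of $d\tilde\pi/d\pi$ is a sum of at most $\nu$ independent terms of size $O_\kappa(\tau)$ and mean $O_\kappa(\tau^2)$. For small $c_\kappa$, Hoeffding's inequality gives
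$$\tilde\pi\{d\tilde\pi/d\pi>2\}\le\frac1{4N}.$$

Define $\pi'$ by sampling from $\tilde\pi$ and permuting the cluster uniformly at random whenever $d\tilde\pi/d\pi>2$. Permuting every sample would give exactly $\pi$. Hence $\pi'\le2\pi+\pi=3\pi$, and $\pi''=(3\pi-\pi')/2$ is a probability law. All three of $\pi,\pi',\pi''$ give the same law to the sum. Put
$$\mu_+=\frac13\bigotimes_{\text{clusters}}\pi'+\frac23\bigotimes_{\text{clusters}}\pi''.$$

Each cluster has marginal $\pi$, which is property 1. Under both components the cluster sums are independent with the correct laws, which gives property 2. Finally, $\bigotimes\pi'$ is within total variation $1/4$ of $\bigotimes\tilde\pi$, whose outside marginal is that of $\mu_-$. The outside marginals of $\mu_+$ and $\mu_-$ therefore share mass at least $\frac13\cdot\frac34=\frac14$, which is property 3. ∎

## References

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015. arXiv:1506.01900.

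A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7:331–368, 2007.

Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. RECAPP: Crafting a more efficient Catalyst for convex optimization. *ICML*, 2022. arXiv:2206.08627.

H. Hendrikx, L. Xiao, S. Bubeck, F. Bach and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020. arXiv:2002.10726.

M. I. Jordan, J. D. Lee and Y. Yang. Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.*, 114:668–681, 2019.

J. D. Lee, Q. Lin, T. Ma and T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.

J. Lin and V. Cevher. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *J. Mach. Learn. Res.*, 21, 2020. arXiv:1801.07226.

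S.-B. Lin, X. Guo and D.-X. Zhou. Distributed learning with regularized least squares. *J. Mach. Learn. Res.*, 18(92):1–31, 2017.

S.-B. Lin, D. Wang and D.-X. Zhou. Distributed kernel ridge regression with communications. *J. Mach. Learn. Res.*, 21(93):1–38, 2020. arXiv:2003.12210.

U. Marteau-Ferey, F. Bach and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*, 2019.

J.-Y. Meng, Y. Mao and Z.-C. Guo. Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712, 2026.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 127:111–119, 2017.

J. Rosenblatt and B. Nadler. On the optimality of averaging in distributed statistical learning. *Inf. Inference*, 5:379–404, 2016.

O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014. arXiv:1312.7853.

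C. Song, Y. Jiang and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. *NeurIPS*, 2020.

S. Wang, F. Roosta-Khorasani, P. Xu and M. W. Mahoney. GIANT: Globally improved approximate Newton method for distributed optimization. *NeurIPS*, 2018.

R. Yin, Y. Liu, W. Wang and D. Meng. Distributed Nyström kernel learning with communications. *ICML*, 2021.

Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.*, 16:3299–3340, 2015.

Y. Zhang and L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. *ICML*, 2015.
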